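\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage[comma,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tE}{\widetilde{E}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\av}[1]{\langle #1\rangle_m}
\newcommand{\DA}{\overset{\cD}{\longrightarrow}}

\title{A Short Proof of the CUSUM Limit Theorem\\ for Multitype Galton--Watson Processes}
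\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

A fitted model is useful only while the dynamics of the data stay the same. In the monitoring scheme of \citet{chu} the model is fitted to a training sample of size $m$, and an alarm is raised when the cumulated sum (CUSUM) of the later residuals crosses a boundary. The critical values come from a limit theorem as $m\to\infty$.

For stable multitype Galton--Watson processes with immigration this limit theorem is Theorem 2.1 of \citet{ned14}. It concerns the residuals of the conditional mean, alone or together with those of the conditional variance. They are computed by conditional least squares (CLS) or by its weighted version (WCLS), so there are four assertions. We treat all four by one short argument, with the following outcome.

The two CLS assertions are proved as stated, and moments of order $2$ and $4$ are enough in place of $4+\varepsilon$ and $6+\varepsilon$. The two WCLS assertions are \emph{false as stated}, because the weighted residuals need not sum to zero over the training sample. We give a counterexample and find the true limits. We also prove that the stated limits do hold, with moments of order $2$ and $4$, once the training average is subtracted from the residuals. All convergences hold for the supremum norm on the whole half-line, as open-end tests require.

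The proof regards the centred CUSUM as a linear operator $C_m$ on sequences. By the ergodic theorem, $C_m$ maps every integrable function of the chain to a process of size $o_P(\sqrt m)$. A residual differs from the corresponding martingale difference by a combination of such functions with coefficients $O_P(m^{-1/2})$, and this rate only takes a variance computation. Hence the estimation has no effect on the limit. This removes most of the original proof: the four proofs of asymptotic normality (Theorem 4.4 there), the moment formulas and Lindeberg conditions (Propositions 4.1, 4.2 and 4.7), and the uniform ergodic estimates over three time ranges (Lemma 4.8 and Proposition 4.9).

We list only the closest earlier work. Comparing the CUSUM of residuals with the centred CUSUM of the errors is the method of \citet{horvath} and \citet{aue} for linear regression. \citet{ned14} follows it, and so do we. The estimators are studied further in \citet{ned15}, and the test is carried over to general parametric models in \citet{ned18}; our detailed comparison is with the 2014 text only. General monitoring theorems assume that the estimation error is suitably controlled. In addition they assume either a strong approximation \citep{gosmann}, or a functional central limit theorem together with H\'ajek--R\'enyi conditions for early and late times \citep{kirch15,kirch18,kirch19}. Lemma \ref{lem:clt} takes the second route, with a single inequality serving both ends. Limits with two different covariances, as in Proposition \ref{prop:wcls}, also occur in the last three papers. The telescoping that gives the second moment condition for CLS is the usual martingale decomposition of an autoregression; see \citet{phillips}. On branching processes we quote only the facts about the invariant distribution that \citet{ned14} also takes from \citet{szucs}.

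Section \ref{sec:main} contains the statements and Section \ref{sec:example} the counterexample. The proofs are collected in Section \ref{sec:proofs}.

\section{Main results}\label{sec:main}

\subsection{Multitype Galton--Watson processes and their residuals}

Let $\N=\{0,1,\dots\}$ and consider the Markov chain
\begin{equation}\label{eq:model}
X_n=\sum_{j=1}^p\sum_{k=1}^{X_{n-1,j}}\xi_j(n,k)+\eta(n),\qquad n\ge1,
\end{equation}
where $X_0$, the offspring vectors $\xi_j(n,k)$ and the innovations $\eta(n)$ are independent and $\N^p$-valued. We work under the null hypothesis $\cH_0$ that $\xi_j(n,k)$ and $\eta(n)$ are distributed as some fixed vectors $\xi_j$ and $\eta$. Put
\[
A=[E\xi_1,\dots,E\xi_p],\qquad b=E\eta,\qquad \mu=[A,b],
\]
and let $V$ be the $p\times(p+1)$ matrix of the corresponding componentwise variances. The rows of $\mu$ and $V$ are $\mu_i^\top$ and $v_i^\top$. The standing conditions are those of \citet{ned14}.

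\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item[(a)] The spectral radius of $A$ is less than $1$.
\item[(b)] The vectors $X_0,\xi_1,\dots,\xi_p,\eta$ have finite second moments.
\item[(c)] Each of $\xi_1,\dots,\xi_p,\eta$ has independent components.
\item[(d)] No type dies out: for each $j$ there are $n\in\N$ and $i$ with $(A^n)_{j,i}\,b_i>0$.
\item[(e)] If $c^\top\xi_j=0$ a.s.\ for all $j$ and $c^\top\eta$ is a.s.\ constant, then $c=0$.
\end{enumerate}
\end{assumption}

By Theorems 1--4 of \citet{szucs}, the chain then has a unique invariant distribution $\pi$, with the following properties.
\begin{enumerate}
\item[(P1)] It is carried by one communicating class, so the chain started from $\pi$ is stationary and ergodic.
\item[(P2)] It has a finite $r$-th moment whenever $\xi_1,\dots,\xi_p,\eta$ do.
\item[(P3)] It is not carried by an affine hyperplane.
\end{enumerate}
For a sequence of the form $a_n=\varphi(X_{n-1},X_n)$, let $\tE a$ be the mean of $a_1$ when the chain starts from $\pi$. We write $a\in L^r$ if $a$ has this form and $\tE|a|^r<\infty$, where $|\cdot|$ is the Euclidean norm. Sequences are multiplied termwise. The training average of any sequence is $\av{a}=m^{-1}\sum_{n=1}^m a_n$.

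Let $Y_n=[X_n^\top,1]^\top$ and $s_n=\mathbf 1^\top Y_{n-1}$. The two estimation methods differ only in the weight
\[
w_n=1\quad\text{(CLS)},\qquad\qquad w_n=s_n^{-1/2}\quad\text{(WCLS)}.
\]
With squares of vectors taken componentwise, define the regressors and the errors
\[
z_n=w_nY_{n-1},\qquad u_n=w_n^2Y_{n-1},\qquad M_n=w_nX_n-\mu z_n,\qquad N_n=M_n^2-Vu_n.
\]
The estimators and residuals of \citet{ned14}, whose dependence on $m$ we suppress, are
\begin{align*}
\widehat\mu&=\av{wXz^\top}\av{zz^\top}^{-1},&\widehat M_n&=w_nX_n-\widehat\mu z_n,\\
\widehat V&=\av{\widehat M^2u^\top}\av{uu^\top}^{-1},&\widehat N_n&=\widehat M_n^2-\widehat Vu_n.
\end{align*}
The inverses exist with probability tending to $1$ (Subsection \ref{sub:moments}); when they do not, set the residuals to zero. Let $U_n=[M_{n,1},N_{n,1},\dots,M_{n,p},N_{n,p}]^\top$, define $\widehat U_n$ likewise, and put $\bI=\tE MM^\top$ and $\bJ=\tE UU^\top$.

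Fix $0\le\gamma<1/2$ and let
\[
q(t)=t^\gamma(1+t)^{1-\gamma},\qquad g(m,k)=\sqrt m\,q(k/m).
\]
The plain and the centred CUSUM processes of a sequence $a$ are
\[
S_ma(t)=\frac{\sum_{n=m+1}^{m+\lfloor mt\rfloor}a_n}{g(m,\lfloor mt\rfloor)},\qquad C_ma=S_m\big(a-\av a\big),
\]
both being $0$ for $t<1/m$. For a covariance matrix $\Sigma$ and a standard Wiener process $W$ of the same dimension let
\[
\cG_\Sigma(t)=\frac{\Sigma^{1/2}W\big(\frac t{1+t}\big)}{\big(\frac t{1+t}\big)^\gamma},\quad t>0,\qquad \cG_\Sigma(0)=0.
\]

Let $\cE^d$ consist of the c\`adl\`ag functions $x:[0,\infty)\to\R^d$ that jump only at rational points and have a finite limit at infinity. With $\|x\|=\sup_{t\ge0}|x(t)|$ it is a separable Banach space. Its inclusion in the Skorohod space $\cD^d[0,\infty)$ is continuous.

\begin{theorem}\label{thm:main}
Under $\cH_0$ and Assumption \ref{ass} the following hold for both weights as $m\to\infty$.
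\begin{enumerate}
\item[(i)] $C_m\widehat M\DA\cG_{\bI}$ in $\cE^p$, and hence in $\cD^p[0,\infty)$.
\item[(ii)] If $\xi_1,\dots,\xi_p,\eta$ have finite fourth moments, then $C_m\widehat U\DA\cG_{\bJ}$ in $\cE^{2p}$, and hence in $\cD^{2p}[0,\infty)$.
\end{enumerate}
In the CLS case $C_m\widehat M=S_m\widehat M$ and $C_m\widehat U=S_m\widehat U$.
\end{theorem}

Theorem 2.1 of \citet{ned14} asserts that $S_m\widehat M\DA\cG_\bI$ and $S_m\widehat U\DA\cG_\bJ$ in the Skorohod spaces. It assumes moments of order $4+\varepsilon$ and $6+\varepsilon$ for CLS, and of order $2+\varepsilon$ and $4$ for WCLS. Its CLS half is therefore contained in Theorem \ref{thm:main}.

\subsection{Test statistics and uncentred weighted residuals}

\begin{remark}
Suppose that $\bI$ is invertible and $\widehat\bI_m$ is a consistent estimator of it. For $0<T\le\infty$ the supremum of $|x(t)|$ over $t\le T$ is continuous on $\cE^p$. Theorem \ref{thm:main} and Brownian scaling give
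\[
\sup_{t\le T}\big|\widehat\bI_m^{-1/2}C_m\widehat M(t)\big|\DA\Big(\frac T{1+T}\Big)^{1/2-\gamma}\sup_{0<t\le1}\frac{|W(t)|}{t^\gamma},
\]
where $T/(1+T)=1$ for $T=\infty$. Convergence in $\cD^p[0,\infty)$ alone would not yield the open-end case $T=\infty$.
\end{remark}

Without centring, the WCLS processes behave as follows. Put
\[
h_n=(\tE z)^\top(\tE zz^\top)^{-1}z_n,\qquad U_n^*=[h_nM_{n,1},N_{n,1},\dots,h_nM_{n,p},N_{n,p}]^\top.
\]

\begin{proposition}\label{prop:wcls}
Under $\cH_0$ and Assumption \ref{ass}, in the WCLS case,
\[
S_m\widehat M\DA\Big[\frac{B(t)-t\zeta}{q(t)}\Big]_{t\ge0}\qquad\text{in }\cE^p.
\]
Here $B$ is a Wiener process with covariance matrix $\bI$, the vector $\zeta$ is independent of $B$ and centred normal with covariance matrix $\tE h^2MM^\top$, and the limit is $0$ at $t=0$. If the fourth moments are finite, the same holds for $S_m\widehat U$ in $\cE^{2p}$, with the matrices $\bJ$ and $\tE U^*U^{*\top}$.
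\end{proposition}

\section{A Poisson example}\label{sec:example}

Let $p=1$ and $X_0=0$, and let both $\xi_1$ and $\eta$ be Poisson with mean $\lambda\in(0,1)$. Assumption \ref{ass} holds and all moments are finite. Given $X_{n-1}$, the variable $X_n$ is Poisson with mean $\lambda s_n$. Thus $\pi$ charges every point of $\N$, and for the WCLS weight $E(M_n^2\mid X_{n-1})=\lambda$. It follows that $\bI=\lambda$ and $\tE h^2M^2=\lambda\kappa$, where $\kappa=\tE h^2$.

By its definition, $h$ is the orthogonal projection in $L^2(\pi)$ of the constant $1$ onto the span of $x/\sqrt{x+1}$ and $1/\sqrt{x+1}$. The constant does not lie in this span, because $\sqrt{x+1}$ is not affine on $\{0,1,2\}$. Hence $\kappa<1$.

By Proposition \ref{prop:wcls}, the limit law of $S_m\widehat M(1)$ is normal with variance $\lambda(1+\kappa)/q(1)^2$. The variance of $\cG_\bI(1)$ is $2\lambda/q(1)^2$, which is larger. As $\cG_\bI$ is continuous, $S_m\widehat M$ does not converge to it in $\cD[0,\infty)$. Looking at first coordinates, we see that $S_m\widehat U$ does not converge to $\cG_\bJ$ either.

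The error in \citet{ned14} lies in the two weighted cases of Proposition 4.9, whose proofs are omitted there. The argument given for CLS uses $\av{\widehat M}=0$, and this identity fails for WCLS.

\section{Theoretical details and proofs}\label{sec:proofs}

\subsection{Stationarity and moments}\label{sub:moments}

Take $\tX_0$ with law $\pi$, independent of everything else, and run \eqref{eq:model} from $\tX_0$ with the same offspring and innovation vectors. Let $D_n$ be the vector with components $|X_{n,i}-\tX_{n,i}|$. Then $ED_n\le A\,ED_{n-1}$ componentwise, so $\sum_nED_n$ is finite. Since $D_n$ is integer-valued, almost surely $X_n=\tX_n$ for all large $n$. For $a_n=\varphi(X_{n-1},X_n)$ and $\tilde a_n=\varphi(\tX_{n-1},\tX_n)$ we conclude that, almost surely,
\begin{equation}\label{eq:coupling}
S_ma=S_m\tilde a\ \text{ for all large }m,\qquad \av a-\av{\tilde a}=O(1/m).
\end{equation}
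In particular, $\av a\to\tE a$ a.s.\ for every $a\in L^1$, by (P1) and the ergodic theorem.

We have $|u_n|\le|z_n|\le w_ns_n\le s_n$, so $z,u\in L^2$ by (P2). Since $w_n>0$, (P3) shows that $\tE zz^\top$ and $\tE uu^\top$ are positive definite. Therefore $\av{zz^\top}^{-1}$ and $\av{uu^\top}^{-1}$ almost surely exist for large $m$ and converge.

Fix a type $i$, and write $e,f,\hat e,\hat f$ for the $i$-th components of $M,N,\widehat M,\widehat N$. Given $X_{n-1}$, the variable $e_n/w_n$ is a sum of $s_n$ independent centred variables, whose laws come from a fixed finite list. So, with a constant $c$,
\[
E(e_n\mid X_{n-1})=0,\qquad E(e_n^2\mid X_{n-1})=v_i^\top u_n\le cw_n^2s_n,\qquad E(f_n\mid X_{n-1})=0.
\]
Hence $e\in L^2$ and $\tE|ze|^2\le c\tE w^4s^3$. By (P2),
\begin{equation}\label{eq:mom3}
ze\in L^2\quad\text{for WCLS, and also for CLS if the third moments are finite.}
\end{equation}
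If the fourth moments are finite, expanding the fourth power of the sum gives $E(f_n^2\mid X_{n-1})\le E(e_n^4\mid X_{n-1})\le c's_n^2$ with a constant $c'$. As $s\in L^4$, in this case
\begin{equation}\label{eq:mom4}
z,u,e\in L^4,\qquad f,\,uf\in L^2.
\end{equation}

\subsection{Limit theorems for the CUSUM operator}

Let $\ell(t)=(t/(1+t))^{1-\gamma}$, so that $\ell(t)=t/q(t)$ for $t>0$, and let $\ell_m(t)=\ell(\lfloor mt\rfloor/m)$. Then $0\le\ell_m\le1$, $\ell_m\to\ell$ uniformly, and
\begin{equation}\label{eq:CS}
C_ma=S_ma-\ell_m\sqrt m\,\av a.
\end{equation}
For $a\in L^1$ both processes have a finite limit at infinity by the ergodic theorem, so they lie in $\cE^d$. By \eqref{eq:coupling} and \eqref{eq:CS}, it is enough to prove the next two lemmas for the stationary chain.

\begin{lemma}\label{lem:erg}
If $a\in L^1$, then $\|C_ma\|=o_P(\sqrt m)$.
\end{lemma}

\begin{proof}
As $C_m$ annihilates constants, we may assume $\tE a=0$. For $\varepsilon>0$ the variable
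\[
K_m=\sup_{k\ge0}\Big(\Big|\sum_{n=m+1}^{m+k}a_n\Big|-\varepsilon k\Big)
\]
is finite by the ergodic theorem, and its law does not depend on $m$. For $k\ge1$ we have $\sqrt m\,g(m,k)=k^\gamma(m+k)^{1-\gamma}\ge\max(k,m^{1-\gamma})$. Thus
\[
\|C_ma\|/\sqrt m\le\varepsilon+K_m/m^{1-\gamma}+|\av a|=\varepsilon+o_P(1).\qedhere
\]
\end{proof}

We use two classical results on a stationary ergodic sequence $a$ of square integrable martingale differences in $\R^d$ with covariance matrix $\Sigma$. The first is the functional central limit theorem: $m^{-1/2}\sum_{n\le mt}a_n$ converges in distribution, uniformly on compact intervals, to a Wiener process with covariance matrix $\Sigma$. (See \citealp[Theorem 18.3]{billingsley}, for $d=1$. In any dimension it is the stationary case of \citealp[Theorem VIII.3.33]{jacod}.) The second is the H\'ajek--R\'enyi inequality of \citet{chow}: for $0<c_1\le c_2\le\cdots$ and $x>0$,
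\[
P\Big(\sup_{k\ge1}\frac{|a_1+\dots+a_k|}{c_k}>x\Big)\le\frac{E|a_1|^2}{x^2}\sum_{k\ge1}c_k^{-2}.
\]

\begin{lemma}\label{lem:clt}
Let $a\in L^2$ satisfy $E(a_n\mid X_{n-1})=0$, and put $\Sigma=\tE aa^\top$. Then $\av a=O_P(m^{-1/2})$, and
\[
\big(S_ma,\sqrt m\,\av a\big)\DA(B/q,\zeta)\quad\text{in }\cE^d\times\R^d,\qquad C_ma\DA\cG_\Sigma\quad\text{in }\cE^d.
\]
Here $B$ is a Wiener process and $\zeta$ an independent centred normal vector, both with covariance matrix $\Sigma$, and $(B/q)(0)=0$.
\end{lemma}

\begin{proof}
By the Markov property the $a_n$ are martingale differences. So $E|\av a|^2=\tE|a|^2/m$, which gives the first claim.

Let $T\ge2$ be an integer. The function $q$ is continuous and positive on $[1/T,T]$. Hence the functional central limit theorem gives the joint convergence when $S_ma$ and $B/q$ are multiplied by the indicator of $[1/T,T)$. The limits $\zeta$ and $B$ are the value of a Wiener process at time $1$ and its later increments, so they are independent.

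For the remaining times choose $\beta\in(\gamma,1/2)$ and let $\rho(t)=\max(t^\beta,t^{1-\beta})$. This function is increasing and $\int_0^\infty\rho^{-2}<\infty$. Since $q(t)\ge\max(t^\gamma,t)$, we have $\rho\le T^{\gamma-\beta}q$ outside $[1/T,T)$. If $t$ lies outside this interval, so does $\lfloor mt\rfloor/m$. The H\'ajek--R\'enyi inequality with $c_k=\sqrt m\,\rho(k/m)$ now yields, for every $m$ and $\varepsilon>0$,
\[
P\Big(\sup_{t\notin[1/T,T)}|S_ma(t)|>\varepsilon\Big)
\le\frac{\tE|a|^2}{\varepsilon^2T^{2(\beta-\gamma)}}\sum_{k\ge1}\frac1{m\rho(k/m)^2}
\le\frac{\tE|a|^2}{\varepsilon^2T^{2(\beta-\gamma)}}\int_0^\infty\rho^{-2}.
\]
This tends to $0$ as $T\to\infty$. Also $B(t)/q(t)\to0$ a.s.\ at $0$ and at $\infty$, by the law of the iterated logarithm. So the indicator may be removed \citep[Theorem 3.2]{billingsley}.

By \eqref{eq:CS}, $C_ma$ converges to $(B(t)-t\zeta)/q(t)$. This process has the law of $\cG_\Sigma$, because the centred Gaussian processes $B(t)-t\zeta$ and $(1+t)\Sigma^{1/2}W(t/(1+t))$ both have covariance $t(1+t')\Sigma$ at times $t\le t'$.
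\end{proof}

\subsection{Proofs of the main results}

Call a sequence $r$, depending on $m$, \emph{small} if each of its components is a fixed finite sum of terms $\theta_ma_n$, where $a\in L^1$ and $\theta_m=O_P(m^{-1/2})$. By linearity, Lemma \ref{lem:erg} and the ergodic theorem,
\begin{equation}\label{eq:small}
\|C_mr\|=o_P(1)\quad\text{and}\quad\av r=O_P(m^{-1/2})\qquad\text{for every small }r.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:clt} gives $C_mM\DA\cG_\bI$, and in case (ii) also $C_mU\DA\cG_\bJ$. So it suffices to show, for each type $i$, that $\|C_m(\hat e-e)\|=o_P(1)$, and in case (ii) that $\|C_m(\hat f-f)\|=o_P(1)$.

\emph{The mean.} Since $w_nX_{n,i}=\mu_i^\top z_n+e_n$,
\begin{equation}\label{eq:delta}
\hat e-e=-\delta^\top z,\qquad\text{where}\quad\delta=\widehat\mu_i-\mu_i=\av{zz^\top}^{-1}\av{ze}.
\end{equation}
Suppose that $ze\in L^2$. By \eqref{eq:mom3} this excludes only CLS without third moments, which is treated last. As $E(z_ne_n\mid X_{n-1})=0$, Lemma \ref{lem:clt} gives $\delta=O_P(m^{-1/2})$. So $\hat e-e$ is small and \eqref{eq:small} applies.

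\emph{The variance.} Assume finite fourth moments and put
\[
r=\hat e^2-e^2=-2\delta^\top ze+(\delta^\top z)^2.
\]
By \eqref{eq:mom4} both $r$ and $ur$ are small, and $uf$ satisfies the conditions of Lemma \ref{lem:clt}. Since $\hat e^2=v_i^\top u+f+r$, we obtain
\[
\widehat v_i-v_i=\av{uu^\top}^{-1}\big(\av{uf}+\av{ur}\big)=O_P(m^{-1/2}).
\]
So $\hat f-f=r-(\widehat v_i-v_i)^\top u$ is small and \eqref{eq:small} applies again.

\emph{The centring.} The estimators satisfy the normal equations $\av{z\hat e}=\av{u\hat f}=0$. For CLS the last component of $z$ and of $u$ is $1$. Thus $\av{\hat e}=\av{\hat f}=0$, and $C_m$ agrees with $S_m$ on the residuals. At this point the theorem is proved under the moment conditions of \citet{ned14}.

\emph{Part (i) for CLS with second moments only.} Now $ze\in L^1$ and $\tE ze=0$, so $\delta\to0$ a.s. By \eqref{eq:delta} it is enough to show $\|C_mz\|=O_P(1)$, and we may assume the chain stationary. With $d_n=X_n-X_{n-1}$ we have
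\[
X_{n-1}=(\mathrm{Id}-A)^{-1}(b+M_n-d_n).
\]
The operator $C_m$ annihilates constants, and $\|C_mM\|=O_P(1)$. The sums of $d$ telescope and $g(m,k)\ge\sqrt k$, so
\[
\|C_md\|\le\sup_{k\ge1}\frac{|X_{m+k}-X_m|}{\sqrt k}+\frac{|X_m-X_0|}{\sqrt m}.
\]
The last term is $o_P(1)$. The law of the supremum does not depend on $m$. It is finite a.s., because $|X_k|^2/k\le k^{-1}\sum_{n=1}^k|X_n|^2$ is bounded by the ergodic theorem. Hence $\|C_mz\|=O_P(1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:wcls}]
By \eqref{eq:delta} and \eqref{eq:CS},
\[
S_m\hat e=S_me-\delta^\top C_mz-\ell_m\,\av z^\top\av{zz^\top}^{-1}\sqrt m\,\av{ze}.
\]
We have seen that $\|\delta^\top C_mz\|=o_P(1)$ and $\sqrt m\,\av{ze}=O_P(1)$. The other two averages converge to their means. Therefore, in the supremum norm,
\[
S_m\widehat M=S_mM-\ell_m\sqrt m\,\av{hM}+o_P(1).
\]
By \eqref{eq:mom3}, Lemma \ref{lem:clt} applies to the stacked sequence $(M,hM)$, and the first claim follows.

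For WCLS we have $\mathbf 1^\top u_n=1$, so the normal equations still give $\av{\hat f}=0$. With finite fourth moments this means that $S_m\hat f=C_m\hat f=C_mf+o_P(1)$. Together with \eqref{eq:CS} and the last display, we get
\[
S_m\widehat U=S_mU-\ell_m\sqrt m\,\av{U^*}+o_P(1).
\]
Lemma \ref{lem:clt}, applied to $(U,U^*)$, gives the second claim.
\end{proof}

\end{document}
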